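\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\hu}{\hat u_n}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Asymptotic distribution of penalized parametric M-estimators:\\
a short proof by tangent planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocha, Wang and Yu described the limit distribution of a penalized M-estimator with a convex loss and a possibly non-convex penalty. Existing proofs of such results pass through uniform convergence of the rescaled objective and a theorem on convergence of minimizers. We give a proof that needs neither. The empirical loss lies above each of its tangent planes, and the tangent plane at a fixed point is controlled by pointwise convergence alone. This yields a single inequality for the estimate. Distant points of tangency give the $\sqrt n$ rate, and nearby ones identify the limit. We also show by counterexamples that the original statement lacks two local regularity conditions. The conditions we supply follow from the two expansions on which the original proof rests, and they hold for $\ell_1$-penalized SVM and logistic regression. Continuity of the penalty and compactness of its level sets are not needed.
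\end{abstract}

\section{Introduction}

Given independent copies $Z_1,\dots,Z_n$ of an observation $Z$, a loss $L$ and a penalty $T$, a penalized M-estimator is a measurable choice of
\begin{equation}\label{eq:est}
\hat\theta_n\in\argmin_{t\in\Theta}\Big[\sum_{i=1}^n L(Z_i,t)+\lambda_nT(t)\Big].
\end{equation}
Here $\Theta\subset\R^d$ with $d$ fixed, and $\lambda_n\ge0$ may depend on the data. The target is the minimizer $\theta$ of the risk $R(t)=\E L(Z,t)$.

For least squares with bridge penalties, \citet{KF} found the limit distribution of $\sqrt n(\hat\theta_n-\theta)$. The main theorem of \citet[Theorem~4]{RWY}, henceforth RWY, extends this to convex losses and directionally differentiable penalties. When $\lambda_n/\sqrt n$ converges, the limit is the minimizer of a random quadratic plus a multiple of the directional derivative of $T$. The loss may be non-smooth and the penalty non-convex.

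The proof in RWY starts from a pointwise expansion of the loss and makes it uniform with the convexity lemma of \citet{Pollard}. It goes on to a uniform expansion of the penalty, a rate for the unpenalized estimate, a transfer of that rate to the penalized estimate, and an argmin theorem. The shortest earlier method we know is that of \citet{HP}, which follows \citet{Haberman} and \citet{Niemiro}. It combines the convexity lemma with a bound on the distance between minimizers, and it requires the whole objective to be convex. \citet{Umezu} adapt it to non-convex penalties in generalized linear models, with separate proofs of consistency and of the rate. \citet{GR} and \citet{HWB} allow non-convex losses and also study regularization paths and sparsity patterns, respectively. Both proceed through consistency, a rate theorem, convergence in a function space and an argmin theorem of the type in \citet{KP}. Uniform convergence of convex functions is also a basic tool in the study of constrained estimates by \citet{Brunel}.

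Our main result is a proof of the RWY theorem in which the stages after the pointwise expansion are replaced by one inequality, \eqref{eq:key} below. To compare the objective at the estimate with its value at a fixed competitor, we need an upper bound only at the competitor. At the estimate we need only a lower bound, and a tangent plane provides one wherever the estimate may be. Beyond elementary probability, the proof uses the central limit theorem, the Prokhorov and portmanteau theorems in Euclidean space, and the existence of subgradients.

Our second result concerns the statement, which is false as printed. Two corrections are clerical. The sum in \eqref{eq:est} must not be divided by $n$, in agreement with the rescaled objective that RWY analyze. The quadratic term of the limit needs a factor $\frac12$, as the sample mean shows. Two further corrections are substantive: one condition on the loss (L5) and one on the penalty (P5) must be added. If either is omitted, $\sqrt n(\hat\theta_n-\theta)$ can diverge. These conditions follow from the conclusions of Lemmas 2(a) and 3 of RWY, so our theorem covers every loss and penalty for which those lemmas are true.

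Section~\ref{sec:main} states three short lemmas and derives the theorem. Section~\ref{sec:scope} examines the assumptions, verifies them for linear classifiers and gives the counterexamples. Section~\ref{sec:disc} discusses the method and its sources. The lemmas and propositions are proved in Appendix~\ref{sec:proofs}.

\section{Asymptotic distribution of penalized M-estimators}\label{sec:main}

Throughout, $\Theta$ is convex and $\theta$ is an interior point, as assumptions L4 and P3 below presuppose. We write $|\cdot|$ for the Euclidean norm, $\dot L(Z)$ for the gradient of $L(Z,\cdot)$ at $\theta$, and $H$ for the Hessian of $R$ at $\theta$. Let
\[
Q(u)=\tfrac12u^\top Hu,\qquad r(Z,t)=L(Z,\theta+t)-L(Z,\theta)-t^\top\dot L(Z).
\]
The sets $\Theta_n=\sqrt n(\Theta-\theta)$ eventually contain any given ball, and $n$ is always taken large enough for the fixed points under discussion to lie in $\Theta_n$. For $u\in\Theta_n$, put
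\[
W_n=\frac1{\sqrt n}\sum_{i=1}^n\dot L(Z_i),\qquad
D_n(u)=\sum_{i=1}^n r\Big(Z_i,\frac u{\sqrt n}\Big),\qquad
T_n(u)=\lambda_n\Big[T\Big(\theta+\frac u{\sqrt n}\Big)-T(\theta)\Big].
\]
Then $\hu=\sqrt n(\hat\theta_n-\theta)$ minimizes
\[
V_n(u)=D_n(u)+W_n^\top u+T_n(u),\qquad u\in\Theta_n.
\]
The tangent plane of $Q$ at a point $v$ is
\begin{equation}\label{eq:plane}
u\mapsto v^\top Hu-Q(v)=Q(u)-Q(u-v).
\end{equation}
Our basic tool says that this plane is nearly a lower bound for $D_n$ on all of $\Theta_n$.

\begin{lemma}\label{lem:plane}
Suppose that $D_n$ is almost surely convex and $D_n(x)\pto Q(x)$ for each $x\in\R^d$. For each $v\in\R^d$ there are random variables $0\le\varepsilon_n=o_p(1)$ such that, almost surely,
\[
D_n(u)\ge v^\top Hu-Q(v)-\varepsilon_n(1+|u|)\qquad\text{for all }u\in\Theta_n.
\]
\end{lemma}

The reason is that the slope of a supporting plane at $v$ is trapped by $2d$ difference quotients at fixed points. Appendix~\ref{sec:proofs} has the details. We next record what is needed from the loss and from the penalty.

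\subsection{Loss functions}

\noindent\textbf{Loss Assumptions.}
\begin{enumerate}
\item[L1.] The risk has the unique minimizer $\theta$.
\item[L2.] $L(Z,t)$ is integrable for every $t\in\Theta$.
\item[L3.] The gradient $\dot L(Z)$ exists almost surely and $J=\E[\dot L(Z)\dot L(Z)^\top]$ is finite. The risk is twice differentiable at $\theta$, and $H$ is positive definite.
\item[L4.] Almost surely, $L(Z,\cdot)$ is convex.
\item[L5.] For each $v\in\R^d$, the variables $\rho_n=r(Z,v/\sqrt n)$ satisfy $n\,\E\min(\rho_n,\rho_n^2)\to0$.
\end{enumerate}

Conditions L1--L4 are those of RWY. By L4, $r\ge0$ and $D_n$ is convex. The Lindeberg-type condition L5 is implied by the usual requirement $\E\,r(Z,t)^2=o(|t|^2)$ of \citet{HP}.

\begin{lemma}\label{lem:loss}
Under L1--L5, $W_n\dto N(0,J)$, and $D_n(v)\pto Q(v)$ for each $v\in\R^d$.
\end{lemma}

\subsection{Penalty functions}

\noindent\textbf{Penalty Assumptions.}
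\begin{enumerate}
\item[P1.] $T:\Theta\to[0,\infty)$ is deterministic.
\item[P3.] The limit $G(u)=\lim_{h\downarrow0}[T(\theta+hu)-T(\theta)]/h$ exists for all $u$ and defines a continuous function $G:\R^d\to\R$.
\item[P5.] $T(\theta+t)\ge T(\theta)+G(t)-o(|t|)$ as $t\to0$.
\end{enumerate}

We keep the labels of RWY, who also assume that $T$ is continuous (P2) and that $\{T\le c\}$ is compact for $c<T(\theta)$ (P4). We use neither. Condition P5 asks that the lower half of the expansion in P3 hold along curves as well as along rays.

\begin{lemma}\label{lem:pen}
Assume P1, P3 and P5, and let $a_n:=\lambda_n/\sqrt n\pto\lambda\in[0,\infty)$. Then:
\begin{enumerate}
\item[a)] $T_n(x)\pto\lambda G(x)$ for each $x\in\R^d$;
\item[b)] there is a constant $K$ with $T_n(u)\ge-Ka_n|u|$ for all $n$ and all $u\in\Theta_n$;
\item[c)] if $u_n\in\Theta_n$ and $u_n=O_p(1)$, then $T_n(u_n)\ge\lambda G(u_n)-o_p(1)$.
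\end{enumerate}
\end{lemma}

\subsection{Convergence of the penalized estimates}

Define the continuous function
\[
V(w,u)=\tfrac12u^\top Hu+w^\top u+\lambda G(u),\qquad w,u\in\R^d.
\]

\begin{theorem}\label{thm:main}
Assume L1--L5, P1, P3 and P5, and let $\lambda_n\ge0$ be possibly random with $\lambda_n/\sqrt n\pto\lambda\in[0,\infty)$. Then $\hu=O_p(1)$. If $(W,U)$ is a limit in distribution of $(W_n,\hu)$ along a subsequence, then $W\sim N(0,J)$ and $U$ minimizes $V(W,\cdot)$ almost surely. In particular,
\begin{equation}\label{eq:limit}
\sqrt n(\hat\theta_n-\theta)\dto\argmin_{u\in\R^d}V(W,u),\qquad W\sim N(0,J),
\end{equation}
whenever the right side is well defined, that is, whenever the minimizer is almost surely unique.
\end{theorem}

\begin{proof}
Fix $v,x\in\R^d$ and start from $V_n(\hu)\le V_n(x)$. By Lemmas~\ref{lem:loss} and~\ref{lem:pen}(a), the right side is $V(W_n,x)+o_p(1)$. Applying Lemma~\ref{lem:plane} on the left gives
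\begin{equation}\label{eq:key}
v^\top H\hu-Q(v)+W_n^\top\hu+T_n(\hu)\ \le\ V(W_n,x)+\varepsilon_n(v,x)\,(1+|\hu|),
\end{equation}
where $0\le\varepsilon_n(v,x)=o_p(1)$.

\emph{The rate.} Given $\eta>0$, choose $M>0$ with $\Prob(|W_n|+Ka_n>M)<\eta$ for all large $n$. Take $x=0$ and the finitely many points $v_\sigma=(M+2)H^{-1}\sigma$, $\sigma\in\{-1,1\}^d$. For large $n$, with probability at least $1-2\eta$, we have $|W_n|+Ka_n\le M$ and $\varepsilon_n(v_\sigma,0)\le1$ for all $\sigma$. On this event, pick $\sigma$ matching the signs of $\hu$, so that $\sigma^\top\hu\ge|\hu|$. Since $V(W_n,0)=0$, inequality \eqref{eq:key} and Lemma~\ref{lem:pen}(b) give
\[
(M+2)|\hu|-Q(v_\sigma)-M|\hu|\le1+|\hu|.
\]
Hence $|\hu|\le1+\max_\sigma Q(v_\sigma)$ on this event, and $\hu=O_p(1)$.

\emph{The limit.} The error term in \eqref{eq:key} is now $o_p(1)$. By \eqref{eq:plane} and Lemma~\ref{lem:pen}(c),
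\[
V(W_n,\hu)-Q(\hu-v)-V(W_n,x)\le o_p(1).
\]
The left side is a fixed continuous function of $(W_n,\hu)$. If $(W,U)$ is a subsequential limit, then $W\sim N(0,J)$ by Lemma~\ref{lem:loss}, and the portmanteau theorem gives
\[
V(W,U)\le V(W,x)+Q(U-v)\quad\text{almost surely.}
\]
Outside one null set this holds for all $v,x\in\mathbb Q^d$, and so by continuity for all $v,x\in\R^d$. Taking $v=U$ shows that $U$ minimizes $V(W,\cdot)$.

By Prokhorov's theorem, every subsequence of $(W_n,\hu)$ has a further subsequence that converges in distribution. If the minimizer is almost surely unique, all these limits have the same law, and \eqref{eq:limit} follows.
\end{proof}

The statement in RWY presupposes uniqueness of the limiting minimizer. Uniqueness is automatic outside degenerate cases.

\begin{proposition}\label{prop:unique}
If $\lambda G$ is convex or $J$ is nonsingular, then $V(W,\cdot)$ has almost surely exactly one minimizer.
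\end{proposition}

Otherwise ties can occur. For $L(Z,t)=t^2/2$, $T(t)=\big|1-|t|\big|$ and $\lambda_n=\sqrt n$, both $\hu=1$ and $\hu=-1$ are minimizers for every $n$, so only the subsequential assertion can hold in general.

\section{Scope of the assumptions and application to linear classifiers}\label{sec:scope}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}. We first compare L5 and P5 with the original argument.

\begin{proposition}\label{prop:implied}
Assume L1--L4, P1 and P3.
\begin{enumerate}
\item[a)] L5 holds if and only if $D_n(v)\pto Q(v)$ for every $v$.
\item[b)] P5 holds if $\sqrt n\,[T(\theta+u/\sqrt n)-T(\theta)]\to G(u)$ uniformly on compact sets.
\end{enumerate}
\end{proposition}

The convergence in (a) is the expansion asserted in Lemma~2(a) of RWY, correctly normalized and with the linear term $W_n$ of their proof. The convergence in (b) is asserted in their Lemma~3.

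\subsection{Regularity conditions for SVM, logistic regression and common penalties}

\begin{proposition}\label{prop:suff}
Assume L1--L4, P1 and P3.
\begin{enumerate}
\item[a)] L5 holds if $L(Z,t)-L(Z,\theta)$ is square integrable for all $t$ near $\theta$. It also holds if $L(Z,\cdot)$ is quadratic.
\item[b)] P5 holds if $T$ is Lipschitz near $\theta$, and in particular if $T$ is convex. It also holds if $T(t)=\sum_jf_j(t_j)$.
\end{enumerate}
\end{proposition}

The hinge and logistic losses are $1$-Lipschitz functions of the linear predictor $a+b^\top X$. They therefore satisfy L5 when $\E|X|^2<\infty$, which RWY already assume for these classifiers. Part (b) covers the $\ell_\gamma$ norms with $\gamma\ge1$, and coordinatewise penalties such as the generalized elastic net or SCAD with a fixed shape. For $\gamma<1$, the penalty $\|b\|_\gamma$ satisfies P3 only if the penalized coordinates of $\theta$ are all non-zero or all zero. In the first case it is smooth near $\theta$, and in the second $T(\theta+t)=G(t)$, so P5 holds in both.

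\subsection{Counterexamples to the uncorrected statement}

Both examples satisfy all of L1--L4 and P1--P4, and in both $|\hu|\pto\infty$. The first also satisfies P5, and the second L5.

\begin{example}[L5 cannot be omitted]
Let $\Theta=\R$, $T=0$ and $Z=(X,Y)$, where $X$ is a fair random sign and $Y$ is independent of $X$ with density $3y^2$ on $(0,1)$. Put
\[
L(Z,t)=1+Xt+Y^{-2}(|t|-Y)_+.
\]
This loss is non-negative, convex and coercive, with derivative $X$ at $0$. Its risk $1+3\int_0^1(|t|-y)_+\,dy$ is finite and equals $1+\frac32t^2$ on $[-1,1]$. Thus $\theta=0$, $J=1$ and $H=3$.

Now $\Prob(\min_iY_i\le n^{-2/5})\le n^{-1/5}$ and $\Prob(\sum_iX_i=0)\to0$. Outside these two events the empirical loss is affine with non-zero slope on $[-n^{-2/5},n^{-2/5}]$. Hence $\Prob(|\hu|\ge n^{1/10})\to1$.
\end{example}

\begin{example}[P5 cannot be omitted]
Let $\Theta=\R^2$, $Z\sim N(0,I)$, $L(Z,t)=\frac12|Z-t|^2$ and $\lambda_n=\sqrt n$, so that $\theta=0$. Put $T(0)=1$ and, for $t\ne0$,
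\[
T(t)=1-\frac{|t|^{1/2}}{1+|t|}\,\phi(t),\qquad\phi(t)=\frac{2t_1^2t_2}{t_1^4+t_2^2}.
\]
The function $\phi$ is a familiar example from calculus. It satisfies $|\phi|\le1$, it equals $1$ on the parabola $t_2=t_1^2$, and $\phi(hu)=O(h)$ for each fixed $u\neq0$. So $T$ is continuous, is at least $\frac12$ and tends to $1$ at infinity, and $G=0$. This gives P1--P4.

Fix $M>0$. For $|u|\le M$ we have $V_n(u)\ge-M|W_n|-M^{1/2}n^{1/4}$. On the other hand,
\[
V_n\big(4M,\,16M^2/\sqrt n\big)=O_p(1)-(2+o(1))M^{1/2}n^{1/4}.
\]
Hence $\Prob(|\hu|\le M)\to0$.
\end{example}

\section{Discussion and concluding remarks}\label{sec:disc}

The proof is short because Lemmas~\ref{lem:plane} and~\ref{lem:pen}(b) hold on the whole parameter space. They can be evaluated at the estimate before anything is known about its location. No preliminary consistency result is needed, and the unpenalized estimate never appears. Weak convergence is used only for vectors in $\R^{2d}$, and convex and non-convex penalties are handled by the same lines. The proof also applies unchanged to estimates that minimize \eqref{eq:est} up to $o_p(1)$.

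The ingredients have classical sources. The decomposition into score and remainder, and the variance bound in Lemma~\ref{lem:loss}, follow \citet{Pollard} and \citet{HP}, with a truncation added. The domination argument in Proposition~\ref{prop:suff}(a) goes back to \citet{Haberman} and \citet{Niemiro}. Trapping a subgradient between difference quotients is the standard reason that slopes of convex functions converge \citep[Sections~24--25]{Rock}. Passing to the limit at fixed test points, and only afterwards moving the test point to the solution, is the device of \citet{Minty}. That one-sided bounds suffice for minimization is the principle of epi-convergence, used in statistics by \citet{Geyer} and \citet{Knight}. A local linear bound on the penalty appears in the rate argument of \citet{GR}. Our contribution is to combine these ideas in \eqref{eq:key}, which delivers both the rate and the limit.

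We have not treated the sign consistency results of RWY, which involve the regime $\lambda_n/\sqrt n\to\infty$.

\appendix
\section{Proofs of theoretical results}\label{sec:proofs}

\subsection{Proof of results in Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Let $n$ be so large that $\Theta_n$ contains the closed unit ball about $v$. A convex function has a subgradient at each interior point of its domain \citep[Theorem~23.4]{Rock}, so there is $s\in\R^d$ with
\begin{equation}\label{eq:sub}
D_n(u)\ge D_n(v)+s^\top(u-v)\qquad\text{for all }u\in\Theta_n.
\end{equation}
Take $u=v+he$, where $0<h\le1$ and $e$ ranges over the $2d$ signed coordinate vectors. This gives
\[
\|s-Hv\|_\infty\le b_n(h):=\max_e\Big[\frac{D_n(v+he)-D_n(v)}h-e^\top Hv\Big]\ \pto\ h\max_eQ(e).
\]
Thus the random variable $b_n=\inf_{k\in\mathbb N}b_n(1/k)$ is $o_p(1)$, and $|s-Hv|\le\sqrt d\,b_n$. Replacing $s$ by $Hv$ and $D_n(v)$ by $Q(v)$ in \eqref{eq:sub} proves the lemma with
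\[
\varepsilon_n=|D_n(v)-Q(v)|+\sqrt d\,(1+|v|)\,b_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
By L1--L4 and Taylor's formula for $R$ at its minimizer,
\[
0\le\E\,r(Z,t)=Q(t)+o(|t|^2)-t^\top\E\dot L(Z)\qquad\text{as }t\to0.
\]
This forces $\E\dot L(Z)=0$. Hence $W_n\dto N(0,J)$ by the central limit theorem, and $\E D_n(v)\to Q(v)$.

Let $\delta_n=n\,\E\min(\rho_n,\rho_n^2)$. Split $D_n(v)$ into the sum of the terms that are at most $1$ and the sum of the others. The first sum has variance at most $\delta_n$. The second is non-negative with mean at most $\delta_n$. So $\E|D_n(v)-\E D_n(v)|\le\sqrt{\delta_n}+2\delta_n$, which tends to $0$ by L5.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
Part (a) is immediate from P3. The function $G$ is continuous and, by its definition, positively homogeneous, so $|G(t)|\le C|t|$ for some $C$. Set $\omega(0)=0$ and
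\[
\omega(\delta)=\sup\Big\{\frac{[T(\theta)+G(t)-T(\theta+t)]_+}{|t|}:\ 0<|t|\le\delta,\ \theta+t\in\Theta\Big\}.
\]
By P5, $\omega(\delta)\to0$ as $\delta\to0$. Since $T\ge0$, the ratio is also at most $C+T(\theta)/|t|$, so $\omega$ is bounded. By homogeneity,
\[
T_n(u)\ge a_n\big[G(u)-|u|\,\omega(|u|/\sqrt n)\big]\qquad\text{for all }u\in\Theta_n.
\]
This gives (b) with $K=C+\sup\omega$. It gives (c) because $a_n\pto\lambda$, $G(u_n)=O_p(1)$ and $\omega(|u_n|/\sqrt n)\pto0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Since $|G(u)|\le C|u|$, the continuous function $V(w,\cdot)$ is coercive and attains its minimum $m(w)$. If $\lambda G$ is convex, $V(w,\cdot)$ is strictly convex and the minimizer is unique.

For nonsingular $J$ we use the classical envelope argument. As a finite infimum of affine functions, $m$ is concave on $\R^d$, and so it is differentiable Lebesgue almost everywhere \citep[Theorem~25.5]{Rock}. Any minimizer $u$ of $V(w,\cdot)$ satisfies $m(w')\le m(w)+(w'-w)^\top u$ for all $w'$. At a point of differentiability this forces $u=\nabla m(w)$. Since $W$ has a density, it is almost surely such a point.
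\end{proof}

\subsection{Proof of results in Section~\ref{sec:scope}}

\begin{proof}[Proof of Proposition~\ref{prop:implied}]
a) One direction is Lemma~\ref{lem:loss}. Conversely, suppose $D_n(v)\pto Q(v)$. Since $D_n\ge0$, bounded convergence gives $(\E e^{-\rho_n})^n=\E e^{-D_n(v)}\to e^{-Q(v)}$, and therefore $n\,\E(1-e^{-\rho_n})\to Q(v)$. The first paragraph of the proof of Lemma~\ref{lem:loss} shows, without L5, that $n\,\E\rho_n\to Q(v)$. Subtracting,
\[
n\,\E(\rho_n-1+e^{-\rho_n})\to0.
\]
Now L5 follows from $y-1+e^{-y}\ge\frac13\min(y,y^2)$ for $y\ge0$.

b) For $0<|t|\le1$, let $n=\lceil|t|^{-2}\rceil$ and $u=\sqrt n\,t$, so that $1\le|u|\le2$. Then
\[
\frac{|T(\theta+t)-T(\theta)-G(t)|}{|t|}\le\big|\sqrt n\,[T(\theta+u/\sqrt n)-T(\theta)]-G(u)\big|.
\]
As $t\to0$ we have $n\to\infty$, and the right side tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
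a) By differentiability at $\theta$, $n\min(\rho_n,\rho_n^2)\le(\sqrt n\rho_n)^2\to0$ almost surely, so it suffices to find an integrable majorant. By convexity, $r(Z,hv)/h$ is non-decreasing in $h>0$. In the square integrable case, $r(Z,h_0v)^2/h_0^2$ is therefore a majorant for a small fixed $h_0$ and all $n\ge h_0^{-2}$. In the quadratic case, $n\rho_n$ does not depend on $n$ and is itself an integrable majorant.

b) Let $T$ be Lipschitz near $\theta$. By compactness of the unit sphere, it suffices to consider $t_k=h_ku_k$ with $h_k\downarrow0$ and unit vectors $u_k\to u$. For such a sequence,
\[
\frac{T(\theta+t_k)-T(\theta)-G(t_k)}{h_k}=\frac{T(\theta+h_ku)-T(\theta)}{h_k}-G(u_k)+O(|u_k-u|)\to0.
\]
If instead $T(t)=\sum_jf_j(t_j)$, then P3 along the coordinate axes gives each $f_j$ finite one-sided derivatives at $\theta_j$. Adding the $d$ one-dimensional expansions gives $T(\theta+t)=T(\theta)+G(t)+o(|t|)$.
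\end{proof}

\end{document}
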